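# Uniform consistency of bootstrap methods in separable Hilbert spaces and second-order accuracy of the delete-half jackknife

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many weighted bootstrap methods are consistent for the mean of a fixed distribution on a Hilbert space. They are compared here through the coverage of their confidence balls, for i.i.d. samples and uniformly in the covariance operator. Under bounds on two fourth-moment ratios, a condition on exchangeable weights is found that is necessary and sufficient for asymptotically exact coverage at all levels up to a given effective dimension. The naive bootstrap tolerates effective dimension $o(n)$, and the Rademacher wild bootstrap $o(n^2)$. Up to a vanishing total variation distance, the delete-half jackknife ($n$ even) is the only scheme that needs no restriction. Its coverage error is then shown to be at most $C/n$. The constant depends only on the level, a sixteenth-moment ratio, and the share of the squared eigenvalues beyond the first 31, which must be positive. No smoothness of the distribution is required, and the order $1/n$ is optimal.

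*Keywords:* Weighted bootstrap; Hilbert spaces; Uniform consistency; Half-sampling; Coverage error; Effective dimension

## 1. Introduction

Curves, covariance operators and regression scores can all be treated as random elements of a separable Hilbert space. Inference on their expectation is commonly based on the norm of a sample mean, whose distribution depends on the whole spectrum of an unknown operator and is therefore approximated by resampling. Building on Giné and Zinn (1990) and Præstgaard and Wellner (1993), González-Rodríguez and Colubi (2017) proved the consistency of the naive, wild and general weighted bootstraps in this setting, including the delete-$h$ jackknife. Those results keep the distribution fixed. They do not say which methods can be trusted when nothing is known about the covariance, or how accurate they are.

Partial answers come from high-dimensional statistics. For isotropic sub-Gaussian data, Fang and Koike (2024) justified the naive and wild bootstraps in dimension $o(n)$. They also showed that this restriction is needed for the Gaussian approximation of multiplier sums when the multipliers have a fixed law and a non-constant square. Half-sampling goes back at least to Hartigan (1969), and was proposed for the Euclidean norm by Wu et al. (2018). Wang and Xu (2019, 2022) proved first-order validity of sign randomization under general covariances. Their second paper argues heuristically that a wild bootstrap may fail in dimension $n^2$.

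As for accuracy, the classical coverage expansions require a fixed finite dimension and Cramér's condition (Hall, 1992). For a *known* covariance, the Gaussian approximation on centred balls has error $O(1/n)$ without that condition, provided that the rank is large enough (Bentkus and Götze, 1997; Götze and Zaitsev, 2014). Naumov et al. (2026) obtained the bound $d/n$, where $d$ is the effective dimension, under a kurtosis bound and a quantitative rank-five condition. They also proved a matching lower bound for every spectrum.

Two results will be established. The first determines, under fourth-moment bounds, exactly which exchangeable weights give uniformly exact balls up to a prescribed effective dimension. It singles out the delete-half jackknife. The second shows that, under a sixteenth-moment bound and a quantitative rank-32 condition, this method has coverage error $O(1/n)$ at each fixed level, uniformly in the dimension. Thus it avoids the factor $d$ that the Gaussian approximation incurs even with the true covariance. Independent coordinates, symmetry and Cramér's condition are not assumed. The coverage bound appears to be new even for a single infinite-dimensional distribution. Its proof combines the high-frequency method of Bentkus and Götze (1997, 1999) with a stochastic expansion of the random radius.

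Section 2 states the results, and Section 3 illustrates them with a linear independence test. Supporting facts and proofs are given in Section 4. Section 5 closes with some remarks.

## 2. Bootstrap confidence balls in separable Hilbert spaces

Let $\mathcal H$ be an infinite-dimensional separable real Hilbert space. Let $X,X',X_1,\dots,X_n$ be i.i.d. with law $P$, mean $\mu$ and covariance operator $\Sigma\ne0$, whose eigenvalues are $\lambda_1\ge\lambda_2\ge\cdots$. The effective dimension and the moment ratios of $P$ are
$$d(P)=\frac{(\operatorname{tr}\Sigma)^2}{\operatorname{tr}\Sigma^2},\qquad L_p(P)=\frac{\|\langle X-\mu,X'-\mu\rangle\|_p}{(\operatorname{tr}\Sigma^2)^{1/2}},$$
where $\|\cdot\|_p$ is the $L^p$ norm of a random variable. Note that $L_2(P)=1$.

A *weighting scheme* provides, for each $n$, an exchangeable vector $w=(w_1,\dots,w_n)$ that is independent of the sample and satisfies $\sum_iw_i=0$. Centring and normalizing constants are absorbed into $w$. Put
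$$S=\sqrt n(\bar X-\mu),\qquad S^*=\frac1{\sqrt n}\sum_{i=1}^nw_iX_i .$$
Let $P^*$ denote probability given the sample, and let $\hat q_\alpha=\inf\{q:P^*(\|S^*\|\le q)\ge1-\alpha\}$. The bootstrap ball and its coverage error are
$$B_\alpha=\{y:\sqrt n\|\bar X-y\|\le\hat q_\alpha\},\qquad e_n(\alpha,P)=\big|\Pr(\mu\in B_\alpha)-(1-\alpha)\big|.$$
For even $n$, the *delete-half jackknife* takes $w$ uniform on the vectors with $n/2$ entries $1$ and $n/2$ entries $-1$. Then $S^*$ is $\sqrt n$ times the difference between the mean of a random half of the sample and $\bar X$.

For $d\in[1,\infty]$, let $\mathcal P(\kappa,d)$ be the class of laws satisfying
$$L_4(P)^4\le\kappa,\qquad E\|X-\mu\|^4\le\kappa(\operatorname{tr}\Sigma)^2,\qquad d(P)\le d .$$
A scheme will be judged through
$$D_n=\Big(\frac1n\sum_{i=1}^n(w_i^2-1)\Big)^2+\frac1{n^2}\sum_{i=1}^n(w_i^2-1)^2 .$$
Below, $n$ tends to infinity along any given infinite set of integers, and $\infty\cdot0=0$.

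**Theorem 1.** *Let $\kappa\ge15$ and $d_n\in[1,\infty]$. For any weighting scheme, the following statements are equivalent.*

*(a) For every $\alpha\in(0,1)$, $\sup_{P\in\mathcal P(\kappa,d_n)}e_n(\alpha,P)\to0$.*

*(b) $d_nD_n\to0$ in probability.*

For bounded $d_n$, (b) says that $n^{-1}\sum w_i^2\to1$ and $\max_iw_i^2/n\to0$ in probability. Conditions of this kind are familiar from the real line (Mason and Newton, 1992). At the other extreme, only one method remains.

**Corollary 1.** *Statement (a) holds with $d_n=\infty$ if and only if $n$ is eventually even and the total variation distance between the law of $w$ and that of the delete-half weights tends to zero.*

**Corollary 2.** *For each scheme below, statement (a) holds if and only if the last column does.*

| Scheme | $w_i$ | Condition |
|---|---|---|
| Naive, resample size $m=m_n$ | $\sqrt{n/m}\,(M_i-m/n)$, with $M$ the multinomial counts | $d_n=o(\min(m,n))$ |
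| Wild, i.i.d. $\eta_i$ with a fixed law, $E\eta_i=0$, $E\eta_i^2=1$, $1<E\eta_i^4<\infty$ | $\eta_i-\bar\eta$ | $d_n=o(n)$ |
| Bayesian, i.i.d. exponential $\eta_i$ | $\eta_i/\bar\eta-1$ | $d_n=o(n)$ |
| Wild, i.i.d. Rademacher $\eta_i$ | $\eta_i-\bar\eta$ | $d_n=o(n^2)$ |
| Delete-$h$ jackknife | $\sqrt{h/(n-h)}$ if kept, $-\sqrt{(n-h)/h}$ if deleted | $\dfrac{d_n(n-2h)^2}{nh(n-h)}\to0$ |

To describe the accuracy of the delete-half jackknife, let
$$\rho(P)=\sum_{j\ge32}\lambda_j^2\Big/\sum_{j\ge1}\lambda_j^2 .$$

**Theorem 2.** *For all $L<\infty$, $\rho>0$ and $\varepsilon\in(0,1/2)$ there is a constant $C=C(L,\rho,\varepsilon)$ with the following property. If $n$ is even, $L_{16}(P)\le L$ and $\rho(P)\ge\rho$, then the delete-half jackknife satisfies*
$$\sup_{\varepsilon\le\alpha\le1-\varepsilon}e_n(\alpha,P)\le\frac Cn .$$

The theorem applies to every fixed law with $E\|X\|^{16}<\infty$ and rank at least 32, including discrete laws. The spectral condition only excludes covariances that are close to having low rank. No single eigenvalue needs to be comparable with $(\operatorname{tr}\Sigma^2)^{1/2}$.

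The moment conditions can be checked on projections. Suppose that $p\ge2$ and $\|\langle X-\mu,v\rangle\|_p\le M\|\langle X-\mu,v\rangle\|_2$ for all $v$. Conditioning on $X'$ and applying Minkowski's inequality in an eigenbasis gives $L_p(P)\le M^2$. For $p=4$ one also obtains $E\|X-\mu\|^4\le M^4(\operatorname{tr}\Sigma)^2$.

The next result shows that the rate is optimal and that some rank condition is needed.

**Proposition 1.** *Consider the delete-half jackknife with $n$ even and large.*

*(a) For every Gaussian law with $\Sigma\neq0$ there are $\varepsilon,c>0$ such that $\sup_{\varepsilon\le\alpha\le1-\varepsilon}e_n(\alpha,P)\ge c/n$.*

*(b) If $P$ is uniform on two points, then $\sup_{1/4\le\alpha\le3/4}e_n(\alpha,P)\ge c/\sqrt n$ for some $c>0$.*

## 3. A linear independence test with many regressors

Consider the model $Y=\beta_0+\beta\xi+\eta$, where the response $Y$ and the regressor $\xi$ take values in separable Hilbert spaces and $\eta$ is uncorrelated with $\xi$. For instance, $\xi$ may consist of any number of scalar covariates. Linear independence means that the cross-covariance operator $\Gamma=\beta\Sigma_\xi$ vanishes.

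Given $2n$ i.i.d. observations with $n$ even, define the Hilbert–Schmidt operators
$$X_k=\tfrac12(Y_{2k-1}-Y_{2k})\otimes(\xi_{2k-1}-\xi_{2k}),\qquad k=1,\dots,n .$$
They are i.i.d. with mean $\Gamma$. Differencing removes the unknown means, at some cost in efficiency. The hypothesis $\Gamma=0$ is rejected when $0$ lies outside the delete-half ball $B_\alpha$. Theorem 2 controls the size whenever the law of $X_1$ meets its conditions. In the basic null model, these conditions separate.

**Corollary 3.** *Let $\xi$ and $Y$ be independent, with non-zero covariances, $L_{16}(P_\xi)\le L$, $L_{16}(P_Y)\le L$ and $\rho(P_Y)\ge\rho>0$. Then the rejection probability differs from $\alpha$ by at most $C(L,\rho,\alpha)/n$.*

*Proof.* The inner product $\langle X_1,X_2\rangle$ is a product of two independent factors, so $L_{16}(P_{X_1})\le4L^2$. The eigenvalues of the covariance of $X_1$ are the products of those of $\Sigma_Y$ and $\Sigma_\xi$. The 31 largest products involve at most 31 eigenvalues of $\Sigma_Y$, whence $\rho(P_{X_1})\ge\rho(P_Y)$. Theorem 2 applies. ∎

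Here $d(P_{X_1})=d(P_Y)\,d(P_\xi)$, so the effective dimension can easily exceed $n$. The bound depends on neither the number of regressors nor their correlations.

## 4. Technical details

### 4.1. Notation and supporting results

By equivariance, assume that $\mu=0$. Except when an explicit law is considered, assume also that $\operatorname{tr}\Sigma^2=1$. Let $Z$ be centred Gaussian with covariance $\Sigma$. The variable $V=\|Z\|^2-\operatorname{tr}\Sigma$ has variance 2. Denote its distribution function by $F_0$ and its characteristic function by $\varphi_0$, so that
$$|\varphi_0(t)|=\prod_j(1+4t^2\lambda_j^2)^{-1/4}.\tag{1}$$
For $v\in\mathbb R^n$ let $U^v=n^{-1}\sum_{i\ne j}v_iv_j\langle X_i,X_j\rangle$, and write $U$ when all $v_i=1$. Then
$$\|S^*\|^2-\|S\|^2=U^w-U+\frac1n\sum_i(w_i^2-1)\|X_i\|^2 .\tag{2}$$
The $p$-value $\hat p=P^*(\|S^*\|\ge\|S\|)$ satisfies
$$\{\hat p>\alpha\}\subset\{\mu\in B_\alpha\}\subset\{\hat p\ge\alpha\}.\tag{3}$$
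Hence statement (a) of Theorem 1 holds if and only if $\hat p$ is asymptotically uniform along every sequence $P_n\in\mathcal P(\kappa,d_n)$.

The following standard facts will be used.

**(F1)** For martingale differences $\eta_j$ and $p\ge2$, $\|\sum\eta_j\|_p^2\le C_p\sum\|\eta_j\|_p^2$ (Burkholder's inequality).

**(F2)** Let $u,v\in\mathbb R^n$ with $\sum u_i=0$, let $\pi$ be a uniform permutation, and let $T=\sum u_iv_{\pi(i)}$. Then
$$ET=0,\qquad ET^2=\frac{|u|^2\sum(v_i-\bar v)^2}{n-1},\qquad ET^4\le C|u|^4\max_iv_i^4 .$$
For the last bound, group the terms by their pattern of equal indices. Each pattern contributes a moment bounded by $\max v_i^4$, multiplied by a fixed linear combination of $|u|^4$ and $\sum u_i^4$.

**(F3)** Let $Z,Z'$ be jointly Gaussian copies with cross-covariance $r\Sigma$. If $f_k,g_k$ are the Wiener chaos components of square-integrable functions $f,g$, then $Ef(Z)g(Z')=\sum_kr^kEf_k(Z)g_k(Z)$ (Mehler's formula; Janson, 1997). In particular, an indicator of $Z$ and an indicator of $Z'$ have covariance at most $|r|$.

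**(F4)** Let $F$ be a distribution function with characteristic function $\varphi$. Let $G$ be differentiable and of bounded variation, with $G(-\infty)=0$, $G(\infty)=1$ and Fourier–Stieltjes transform $\psi$. Esseen's inequalities (Petrov, 1995) state that
$$\sup|F-G|\le C\int_{-n}^n\frac{|\varphi(t)-\psi(t)|}{|t|}\,dt+\frac Cn\sup|G'|,$$
and that $F$ gives mass at most $Cn^{-1}\int_{-n}^n|\varphi|$ to any interval of length $1/n$.

**(F5)** A function of independent variables has *degree at most $k$* if it is a finite sum of integrable functions of at most $k$ variables each. Let $Q$ have degree at most 6, with values in a separable Banach space. Split the variables into seven groups, and let $E_b$ integrate out group $b$. Since $\prod_b(I-E_b)Q=0$,
$$Q=\sum_{b=1}^7Q_b,\qquad Q_b=E_b\prod_{b'<b}(I-E_{b'})Q .$$
Here $Q_b$ does not depend on group $b$, and $E\|Q_b\|^r\le2^{6r}E\|Q\|^r$ for $r\ge1$.

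The first lemma is a Lindeberg replacement of the kind used by Rotar' (1979) and Wang and Xu (2022).

**Lemma 1.** *Let $P$ vary with $n$, with $L_4(P)$ bounded. Let $v,v'\in\mathbb R^n$ satisfy $|v|^2/n\to1$, $|v'|^2/n\to1$, $v\cdot v'/n\to0$ and $n^{-2}\sum(v_i^4+v_i'^4)\to0$. Then, for all $t,t'$,*
$$Ee^{\mathrm i(tU^v+t'U^{v'})}-\varphi_0(t)\varphi_0(t')\to0 .$$
*Moreover, for every vector of signs $v$,*
$$|Ee^{\mathrm itU^v}-\varphi_0(t)|\le Cn^{-1/2}(|t|+|t|^3).\tag{4}$$

*Proof.* Put $c_{ij}=(tv_iv_j+t'v_i'v_j')/n$. Replace the $X_i$, one at a time, by independent copies $Z_i$ of $Z$. The exponent is affine in each variable, so Taylor terms of order at most two agree. The third absolute moments of $\langle X,X'\rangle$, $\langle X,Z\rangle$ and $\langle Z_1,Z_2\rangle$ are bounded. For the middle one, condition on $X$ and use Jensen's inequality. By (F1), the total error is at most $C\sum_i(\sum_jc_{ij}^2)^{3/2}$. This tends to zero, and it is at most $C|t|^3n^{-1/2}$ in the setting of (4).

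For Gaussian data let $a=|v|^2/n$ and $a'=|v'|^2/n$. Write
$$n^{-1/2}\textstyle\sum v_iZ_i=\sqrt a\,Z,\qquad n^{-1/2}\sum v_i'Z_i=\sqrt{a'}\,\big(rZ+\sqrt{1-r^2}\,Z'\big),$$
with $Z,Z'$ independent and $r\to0$. The diagonal $n^{-1}\sum v_i^2\|Z_i\|^2$ has mean $a\operatorname{tr}\Sigma$ and variance $2n^{-2}\sum v_i^4$. This gives (4). Since $E\langle Z,Z'\rangle^2=1$, it also shows that $(U^v,U^{v'})$ differs from $(\|Z\|^2-\operatorname{tr}\Sigma,\ \|Z'\|^2-\operatorname{tr}\Sigma)$ by $o(1)$ in $L^2$. ∎

### 4.2. Proofs of Theorem 1 and its corollaries

Put $a=n^{-1}\sum w_i^2$ and $b^2=n^{-2}\sum(w_i^2-a)^2$, so that $D_n=(1+1/n)(a-1)^2+b^2$. Let $w'$ be an independent copy of $w$.

*Proof that (b) implies (a).* Take $P_n\in\mathcal P(\kappa,d_n)$. Given $w$, the last term of (2) has second moment at most $\kappa d_nD_n$, so it tends to zero in probability. Since $d_n\ge1$, also $a\to1$ and $n^{-2}\sum w_i^4\to0$ in probability. By (F2), $w\cdot w'/n\to0$ in probability.

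Pass to a subsequence along which $V$ converges in law. By (1), $|\varphi_0(t)|\le(1+4t^2)^{-1/4}$, so the limit $F_\infty$ is continuous. Lemma 1, applied given $w,w'$, shows that $(U^w,U^{w'})$ converges to two independent variables with law $F_\infty$. As in Hoeffding (1952), computing the first two moments then shows that the conditional distribution function of $U^w+n^{-1}\sum(w_i^2-1)\|X_i\|^2$ converges to $F_\infty$ in probability. The convergence is uniform because $F_\infty$ is continuous. By (4), $U$ has the same limit law. Thus $\hat p=1-F_\infty(U)+o_P(1)$ is asymptotically uniform.

*Proof that (a) implies (b).* An infinite $d_n$ may be replaced by a finite $d_n'$ so large that $\Pr(0<D_n\le1/d_n')\le1/n$. It therefore suffices to treat finite $d_n$. Let $d=\lfloor d_n\rfloor$, and work along a subsequence on which $d$ is constant or tends to infinity. Then
$$Y_d=\sqrt d\,\log(\chi_d^2/d)$$
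converges in law to a variable $Y$. In both cases $Y$ has a positive continuous survival function $\bar F_Y$ such that
$$\bar F_Y(y-\delta)/\bar F_Y(y)\to\infty\quad\text{as }y\to\infty,\text{ for each }\delta>0.\tag{5}$$

Consider $X_i=R_iZ_i$ with $Z_i\sim N(0,I_d)$, where either $R_i=1$, or $R_i^2=1+s_i/2$ with independent random signs $s_i$. Such mixtures also give the lower bounds of Fang and Koike (2024) and Naumov et al. (2026). Both laws belong to $\mathcal P(15,d)$, because $L_4^4\le9(ER_1^4)^2<15$ and $E\|X\|^4\le4d^2$.

Given $R$ and $w$, the variables $\|S\|^2$ and $\|S^*\|^2$ are distributed as $A_0\chi_d^2$ and $A\chi_d^2$, where
$$A_0=n^{-1}\textstyle\sum R_i^2,\qquad A=n^{-1}\sum w_i^2R_i^2 .$$
The bootstrap sums built from $w$ and $w'$ are conditionally Gaussian with correlation $r=\sum w_iw_i'R_i^2/(n\sqrt{AA'})$, taken as 0 if $AA'=0$. By (F2), $E(r^2\mid R)\le9/(n-1)$.

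Let $\hat G$ be the bootstrap distribution function of $\|S^*\|^2$, and let $G_R$ be the distribution function of $A\chi_d^2$ given $R$. By (F3), $\operatorname{Var}(\hat G(x)\mid R)\le3/\sqrt{n-1}$, and the same bound holds for left limits. Using a finite grid of quantiles of $G_R$ gives $\sup|\hat G-G_R|\to0$ in probability. Hence
$$\hat p=1-G_R(\|S\|^2)+o_P(1).\tag{6}$$

First take $R_i=1$. By (6), $G_R(\chi_d^2)$ is asymptotically uniform. Since $G_R$ is monotone, the Kolmogorov distance between $a\chi_d^2$ and $\chi_d^2$ tends to zero. So $\Pr(a=0)\to0$, and the independent sum $\sqrt d\log a+Y_d$ converges in law to $Y$. The characteristic function of $\sqrt d\log a$ therefore tends to 1 near the origin, and
$$\sqrt d\,(a-1)\to0\quad\text{in probability}.\tag{7}$$

Now take the mixture, and suppose that $\Pr(\sqrt d\,b>\delta)>\delta$ along a further subsequence. One has
$$A-aA_0=\frac1{2n}\sum_i(w_i^2-a)s_i .$$
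Condition on the unordered weights, and on $R$ with $|\bar s|\le1/2$, an event whose probability tends to one. By (F2), this variable is centred, has standard deviation at least $cb$, and has bounded kurtosis. The Paley–Zygmund inequality, applied to its positive part, shows that it is at least $c'b$ with probability at least $c'$. Together with (7), this gives $\delta_1>0$ such that, for large $n$ and all such $R$,
$$\Pr\big(\sqrt d\log(A/A_0)\ge\delta_1\mid R\big)\ge\delta_1 .$$

By (5), choose $y$ so that $\delta_1\bar F_Y(y-\delta_1)\ge3\bar F_Y(y)$, and let $\alpha=2\bar F_Y(y)<1$. On the event $\sqrt d\log(\|S\|^2/(dA_0))\le y$, (6) gives $\hat p\ge3\alpha/2-o_P(1)$. The probability of this event tends to $1-\alpha/2$. Thus $\limsup\Pr(\hat p\le\alpha)\le\alpha/2$, a contradiction. Hence $\sqrt d\,b\to0$ in probability, which with (7) proves (b). ∎

*Proof of Corollary 1.* The equality $D_n=0$ means that all $w_i=\pm1$. Since $\sum w_i=0$, this forces $n$ to be even. Given $D_n=0$, exchangeability makes $w$ uniform on the balanced sign vectors. The total variation distance in question therefore equals $\Pr(D_n>0)$. ∎

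*Proof of Corollary 2.* For the naive weights, $Ea=1-1/n$, $\operatorname{Var}a\le2/n$ and $Ew_1^4\le3+n/m$. So $ED_n\le C(1/n+1/m)$. Conversely, if $m\le n/8$, every occupied cell has $w_i^2-1\ge nM_i^2/(2m)$, whence $D_n\ge1/(4m)$. If $m>n/8$, the Poisson and normal limits of the binomial law give $\Pr(|w_1|\ge2)\ge c$ for large $n$. A fixed fraction of the weights then satisfy $|w_i|\ge2$ with probability bounded away from zero, and on that event $D_n\ge c'/n$.

In the second and third rows, $a-1=O_P(n^{-1/2})$ and $n^{-1}\sum(w_i^2-1)^2$ tends to a positive constant. For Rademacher multipliers, $D_n=\bar\eta^4+(4\bar\eta^2-3\bar\eta^4)/n$, so $n^2D_n$ converges in law to a positive variable. For the jackknife, $a=1$ and $D_n=(n-2h)^2/\{nh(n-h)\}$. ∎

### 4.3. Quadratic forms in random signs

Until the end of Section 4.5, the hypotheses of Theorem 2 are in force. The constants $c,C$ depend only on $L,\rho,\varepsilon$, and $n$ may be assumed larger than such a constant. Put $K=32$ and $\omega(t)=(1+|t|)^{-8}$.

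Let $(a_{ij})_{i,j\in B}$ be a symmetric array with $|B|\le n$. It will be called *$\gamma$-regular* if $B$ contains disjoint $K$-element sets $I_1,\dots,I_m,J_1,\dots,J_m$, with $m\ge\gamma n$, for which at least $\gamma m^2$ pairs $(k,l)$ are good. A pair is *good* if the matrix $A_{kl}=(a_{ij})_{i\in I_k,j\in J_l}$ satisfies $\|A_{kl}\|\le1/\gamma$ and $\|A_{kl}^{-1}\|\le1/\gamma$.

For independent random signs $\sigma_i$, define the even function
$$\Phi(t)=\sup_{\theta\in\mathbb R^B}\Big|E\exp\Big(\frac{\mathrm it}n\sum_{i\ne j}a_{ij}\sigma_i\sigma_j+\mathrm i\sum_i\theta_i\sigma_i\Big)\Big| .$$
The next proof uses the symmetrization of Götze (1979), and the multiplicative inequality and gap argument of Bentkus and Götze (1997, 1999). It is given in full because the bound is needed for a fixed array.

**Lemma 2.** *For a $\gamma$-regular array, with $C$ depending only on $\gamma$,*
$$\Phi(t)\le C\omega(t)\quad(|t|\le2\sqrt n),\qquad\int_{\sqrt n}^n\Phi(t)\frac{dt}t\le\frac Cn .\tag{8}$$

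*Proof.* It will first be shown that, for all $t,\tau$,
$$\Phi(t)\Phi(t+\tau)\le C\Big(\frac1{1+|\tau|}+\frac{|\tau|}n\Big)^8 .\tag{9}$$
One may assume that $1\le|\tau|\le n$. Write $q(u,v)=\sum_{i\ne j}a_{ij}u_iv_j$. Take independent sign vectors $\sigma,\sigma'$, and put $u=(\sigma+\sigma')/2$, $v=(\sigma-\sigma')/2$ and $D=\{i:\sigma_i=\sigma_i'\}$. Given $D$, the vectors $u$ and $v$ consist of independent signs on $D$ and $B\setminus D$, respectively. Also,
$$(t+\tau)q(\sigma,\sigma)+tq(\sigma',\sigma')=(2t+\tau)\{q(u,u)+q(v,v)\}+2\tau q(u,v).$$
For any linear terms, the product of the two expectations defining $\Phi(t+\tau)$ and $\Phi(t)$ is thus the average over $D$ of
$$E\big[f(u)g(v)e^{2\mathrm i\tau q(u,v)/n}\mid D\big],\qquad|f|=|g|=1 .$$
Two applications of the Cauchy–Schwarz inequality bound the fourth power of its modulus by
$$\Xi=E\big[e^{\mathrm i\vartheta q(\tilde u,\tilde v)}\mid D\big],\qquad\vartheta=8\tau/n .$$
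Here $\tilde u$ and $\tilde v$ have independent coordinates on $D$ and $B\setminus D$, each with characteristic function $\psi(x)=\cos^2(x/2)\in[0,1]$.

The number of good pairs with $I_k\subset D$ and $J_l\subset B\setminus D$ has mean at least $4^{-K}\gamma m^2$. Changing $D$ on one of the $2m$ sets changes this number by at most $m$. By the bounded differences inequality (McDiarmid, 1989), it is at least $cm^2$ outside an event of probability $e^{-cn}$. In that case, for some integer $s\in[cn,n]$, there are $s$ indices $l$ each belonging to at least $s$ such pairs.

Let $N$ have $K$ independent coordinates, each with characteristic function $\psi^s$. Integrate over $\tilde v$, discard the factors outside the $s$ selected sets $J_l$, and apply Hölder's inequality. For one selected $l$,
$$\Xi\le E\prod_{j\in J_l}\psi\Big(\vartheta\sum_{i\in D}a_{ij}\tilde u_i\Big)^s=E\prod_{i\in D}\psi\Big(\vartheta\sum_{j\in J_l}a_{ij}N_j\Big).$$
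The same step for the sets $I_k$ yields a good matrix $A=A_{kl}$ with $\Xi\le E\prod_{i=1}^K\psi(\vartheta(AN)_i)^s$.

Now $\psi(x)^s\le\exp\{-cn\operatorname{dist}(x,2\pi\mathbb Z)^2\}$, and the binomial bound gives $\Pr(N=z)\le Cn^{-K/2}e^{-c|z|^2/n}$. The lattice $\mathcal L=2\pi\vartheta^{-1}A^{-1}\mathbb Z^K$ is $cn/|\tau|$-separated. Since $|y|^2\le2|z|^2+2\tau^2|z-y|^2$,
$$\begin{aligned}\Xi&\le Cn^{-K/2}\sum_{y\in\mathcal L}e^{-c|y|^2/n}\sum_{z\in\mathbb Z^K}e^{-c\tau^2|z-y|^2/n}\\&\le Cn^{-K/2}\Big(1+\frac{|\tau|}{\sqrt n}\Big)^K\Big(1+\frac{\sqrt n}{|\tau|}\Big)^K\le C\Big(\frac1{|\tau|}+\frac{|\tau|}n\Big)^K .\end{aligned}$$
Taking fourth roots proves (9). The exceptional probability is absorbed because the right side of (9) is at least $cn^{-4}$. As $\Phi(0)=1$, the first part of (8) follows.

For $0<\delta<1$ let $E_\delta=\{t\in[\sqrt n,n]:\Phi(t)>\delta\}$. By (9), the distance between two points of $E_\delta\cup\{0\}$ is at most $R$ or at least $n/R$, where $R=C\delta^{-1/4}\ge1$. Suppose that $R<\sqrt n$. Then $E_\delta\subset[n/R,n]$, and $E_\delta$ meets each interval $[jn/R,(j+1)n/R)$ in a set of diameter at most $R$. Hence
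$$\int_{E_\delta}\frac{dt}t\le\sum_{1\le j\le R}\frac{R^2}{jn}\le\frac{R^3}n .$$
For $R\ge\sqrt n$, the bound $R^3/n$ is trivial. Since $\int_0^1\delta^{-3/4}d\delta<\infty$, integration over $\delta$ completes the proof. ∎

Regularity of Gram arrays depends on the spectrum only through $\rho$. This is what makes the constants independent of the dimension.

**Lemma 3.** *Let $Y_i$, $i\in B$, with $n/15\le|B|\le n$, be independent and centred, all with covariance $\Sigma/2$ or all with covariance $2\Sigma$. Assume that $\|\langle Y_i,Y_j\rangle\|_4\le4L$ for $i\ne j$. Then $(\langle Y_i,Y_j\rangle)$ is $\gamma$-regular with probability at least $1-e^{-cn}$, for some $\gamma=\gamma(L,\rho)>0$.*

*Proof.* Fix disjoint sets $I_k,J_l$ with $m=\lfloor|B|/(2K)\rfloor$. Expand $\det A_{kl}$ by the Cauchy–Binet formula in an eigenbasis of $\Sigma$. Different terms are orthogonal, and so
$$E(\det A_{kl})^2\ge4^{-K}K!\sum_{j_1,\dots,j_K\text{ distinct}}\lambda_{j_1}^2\cdots\lambda_{j_K}^2\ge4^{-K}K!\,\rho^K .\tag{10}$$
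The last step holds because excluding at most $K-1$ indices leaves a sum of squared eigenvalues of at least $\rho$.

Each term in the permutation expansion of the determinant is a product of independent factors, so $\|\det A_{kl}\|_4\le K!(4L)^K$. By the Paley–Zygmund and Markov inequalities, with probability at least $c$ both $|\det A_{kl}|\ge c$ and $\|A_{kl}\|\le C$ hold. On this event $\|A_{kl}^{-1}\|$ is bounded too. The bounded differences inequality, applied to the number of such pairs, finishes the proof. ∎

**Lemma 4.** *Let $Y_1,\dots,Y_{n'}$, with $n-2\le n'\le n$, be independent, each distributed as $X$ or $-X$. Put $W=n^{-1}\sum_{i\ne j}\langle Y_i,Y_j\rangle$. Let $\Lambda$ be real of degree at most 1, and let $Q$ have degree at most 6. Then:*

*(a) $\int_{\sqrt n}^n|Ee^{\mathrm it(W+\Lambda)}|\,t^{-1}dt\le C/n$.*

*(b) For complex $Q$ and $|t|\le2\sqrt n$, $|E[Qe^{\mathrm it(W+\Lambda)}]|\le C\omega(t)E|Q|$.*

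*(c) For Banach-valued $Q$, $r\in\{1,2\}$ and $x\in\mathbb R$,*
$$\Pr(|W+\Lambda-x|\le\|Q\|^r)\le C(E\|Q\|^r+1/n).$$

*Proof.* Form seven groups of size at least $n/8$, and condition on the variables outside one group $B$. For $i\in B$, take independent copies $Y_i',Y_i''$ of $Y_i$ and a random sign $\sigma_i$, and represent $Y_i$ as
$$\tfrac12(Y_i'+Y_i'')+\tfrac12\sigma_i(Y_i'-Y_i'').$$
Any function of one sign is affine. Given the copies, $W+\Lambda$ is therefore a quadratic polynomial in the signs, whose array is the Gram array of the elements $(Y_i'-Y_i'')/2$.

The conditional characteristic function of $W+\Lambda$ is thus bounded by the non-random function $E\Phi(t)$. By Lemmas 2 and 3, this function satisfies (8). This proves (a), and (b) follows by treating each $Q_b$ of (F5) separately.

Moreover, (8) gives $\int_{-n}^nE\Phi\le C$. By (F4), the conditional probability that $W+\Lambda$ lies in an interval of length $\delta$ is at most $C(\delta+1/n)$. Since $\|Q\|\le7\max_b\|Q_b\|$, a union bound proves (c). ∎

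### 4.4. Expansions of the statistic and of the bootstrap distribution

Let $w$ now be the delete-half weights. Let $\hat F$ be the conditional distribution function of $U^w$, and let $F=E\hat F$. Thus $F$ is the law of $U^v$ for any fixed balanced sign vector $v$.

Fix a smooth even function $\chi$ with $1_{[-1,1]}\le\chi\le1_{[-2,2]}$. Let $k_n$ be the kernel with Fourier transform $\chi(t/\sqrt n)$, whose $L^1$ norm does not depend on $n$. Put $\tilde F=F*k_n$. By Lemma 4(b),
$$\sup|\tilde F'|+\sup|\tilde F''|\le C .\tag{11}$$

The next lemma shows that neither skewness nor a linear perturbation of size $n^{-1/2}$ produces an error of order $n^{-1/2}$.

**Lemma 5.** *Let $\Lambda=n^{-1}\sum g(X_i)$, with $Eg(X)=0$ and $Eg(X)^2\le C$. Then*
$$\sup_x|\Pr(U+\Lambda\le x)-\tilde F(x)|\le C'/n .$$

*Proof.* Let $|t|\le\sqrt n$. Take $Y_i$ and $W$ as in Lemma 4, with $n'\ge n-1$, and put $T=n^{-1/2}\sum Y_i$. Multiplying $Y_j$ by $\theta$ turns $(T,W)$ into
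$$T(\theta)=T_j+\theta n^{-1/2}Y_j,\qquad W(\theta)=W_j+2\theta n^{-1/2}\langle Y_j,T_j\rangle,$$
where $T_j,W_j$ omit the index $j$. Given $Y_j$, the difference $W(\theta)-W_j$ has degree 1. Lemma 4(b) therefore applies conditionally to the derivatives below.

*Step 1: odd powers.* Put $\nu(y)=\|\langle y,X\rangle\|_6$, so that $\|\nu(X)\|_6\le L$. It is claimed that, for $k\in\{1,3\}$ and $\nu(y)<\infty$,
$$|E[\langle y,T\rangle^ke^{\mathrm itW}]|\le Cn^{-1/2}\nu(y)^k(1+|t|)^3\omega(t).\tag{12}$$
Negating all the $Y_j$ changes the sign of this expectation. Negate them one at a time. At step $j$, the function $f(\theta)=E[\langle y,T(\theta)\rangle^ke^{\mathrm itW(\theta)}]$ has $f'(0)=0$, because $Y_j$ is centred. So $|f(1)-f(-1)|\le\sup_{|\theta|\le1}|f'''(\theta)|$.

One has $f'''(\theta)=E[Qe^{\mathrm itW(\theta)}]$, where $Q$ has degree at most 6 given $Y_j$. Each term of $Q$ contains $k$ inner products with $y$ and at most three factors $\langle Y_j,T_j\rangle$. By Hölder's inequality and (F1), $E|Q|\le Cn^{-3/2}\nu(y)^k(1+|t|)^3$. Lemma 4(b) and summation over $j$ prove (12).

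*Step 2: changing signs.* Now let $n'=n$ and $f(\theta)=Ee^{\mathrm itW(\theta)}$. Again $f'(0)=0$, so
$$|f(1)-f(-1)|\le|f'''(0)|+\sup_{|\theta|\le1}|f^{(4)}(\theta)| .$$
By (12) with $y=Y_j$ and $k=3$, the first term is at most $Cn^{-2}|t|^3(1+|t|)^3\omega(t)$. By Lemma 4(b), the second is at most $Cn^{-2}t^4\omega(t)$. Negating $n/2$ observations gives, for balanced $v$,
$$|Ee^{\mathrm itU}-Ee^{\mathrm itU^v}|\le Cn^{-1}|t|(1+|t|)^{-3}.\tag{13}$$

*Step 3: the perturbation.* Taylor's formula with integral remainder and Lemma 4(b) give
$$|Ee^{\mathrm it(U+\Lambda)}-Ee^{\mathrm itU}|\le|t|\,|E[g(X_1)e^{\mathrm itU}]|+Cn^{-1}t^2\omega(t).$$
Take $Y_i=X_i$, $j=1$ and $f(\theta)=E[g(X_1)e^{\mathrm itW(\theta)}]$. Then $f(0)=0$. By (12) with $k=1$, $|f'(0)|\le Cn^{-1}(1+|t|)^4\omega(t)$. By Lemma 4(b), $|f''|\le Cn^{-1}t^2\omega(t)$. Hence (13) remains true with $U+\Lambda$ in place of $U$.

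Finally apply (F4). The range $|t|\le\sqrt n$ contributes $O(1/n)$ by the last bound. The range $\sqrt n\le|t|\le n$ contributes $O(1/n)$ by Lemma 4(a), and the remaining term is controlled by (11). ∎

Let $\Delta=\hat F*k_n-\tilde F$. It is regarded as a random element of the separable Banach space $C_0^1(\mathbb R)$, with norm $\|\Delta\|_*=\sup|\Delta|+\sup|\Delta'|$.

**Lemma 6.** *(a) With probability at least $1-C/n$, $\sup|\hat F-\tilde F-\Delta|\le C/n$.*

*(b) One has $\Delta=\Delta_1+\Delta_2+\Delta_3$, where $E\|\Delta_j\|_*^2\le Cn^{-j}$, and $\Delta_1,\Delta_2$ have degree at most 4 in the observations.*

*(c) For each $x$, $\Delta_1(x)=n^{-1}\sum g_x(X_i)+Q_x$. Here $Eg_x(X)=0$, $Eg_x(X)^2\le C$, $Q_x$ has degree at most 2, and $\|Q_x\|_2\le C/n$.*

*Proof.* Take independent signs $\sigma_1,\dots,\sigma_{n/2}$, and give the pair $(X_{2k-1},X_{2k})$ the weights $(\sigma_k,-\sigma_k)$. With $Y_k=X_{2k-1}-X_{2k}$, the statistic becomes
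$$W=\frac1n\sum_{k\ne l}\sigma_k\sigma_l\langle Y_k,Y_l\rangle-\frac2n\sum_k\langle X_{2k-1},X_{2k}\rangle .$$
Let $\hat F_\circ$ and $\hat\varphi$ be its distribution function and characteristic function given the sample. Then $E\hat F_\circ=F$, and $\hat F$ is the average of $\hat F_\circ$ over all permutations of the sample.

Split $\{4,\dots,n/2\}$ into seven groups of size at least $n/15$. Let $\mathcal R$ be the event that the seven corresponding Gram arrays of the $Y_k$ are $\gamma$-regular. By Lemma 3, $\Pr(\mathcal R^c)\le7e^{-cn}$. Lemma 2 and (F4) give
$$\sup|\hat F_\circ-\hat F_\circ*k_n|\le C/n+C1_{\mathcal R^c}.$$
Averaging over permutations and applying Markov's inequality proves (a).

For (b), fix $j\in\{1,2,3\}$ and $|t|\le2\sqrt n$. For each $k\le j$, multiply both members of pair $k$ by $\theta_k\in[-1,1]$. The resulting statistic $W(\theta)$ is quadratic in $\theta$. The function $\Psi(\theta)=E_\sigma e^{\mathrm itW(\theta)}$ is even in each $\theta_k$, since a change of sign can be absorbed into $\sigma_k$. Let $\nabla_k$ subtract from a function its value when pair $k$ is set to zero. By evenness,
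$$\nabla_1\cdots\nabla_j\hat\varphi(t)=\int_{[0,1]^j}\prod_{k\le j}(1-\theta_k)\;\partial_1^2\cdots\partial_j^2\Psi(\theta)\,d\theta .$$

The derivative equals $E_\sigma[Qe^{\mathrm itW(\theta)}]$, where $Q$ is a sum of products of factors $\mathrm it\,\partial_kW$ and $\mathrm it\,\partial_k\partial_lW$. Each product involves $2j$ differentiations in total. With norms taken over both sample and signs, (F1) gives
$$\|\partial_kW\|_{16}\le Cn^{-1/2},\qquad\|\partial_k\partial_lW\|_{16}\le C/n .$$
There are at most six factors, so $\|Q\|_{8/3}\le Cn^{-j}|t|(1+|t|)^5$.

Given the sample and $\sigma_1,\sigma_2,\sigma_3$, the function $Q$ has degree at most 6 in the other signs. On $\mathcal R$, (F5) and Lemma 2 bound the derivative by $C\omega(t)E_\sigma|Q|$. The contribution of $\mathcal R^c$ to its $L^2$ norm is at most $\Pr(\mathcal R^c)^{1/8}\|Q\|_{8/3}$, and $\Pr(\mathcal R^c)^{1/8}\le C\omega(t)$. Therefore
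$$\|\nabla_1\cdots\nabla_j\hat\varphi(t)\|_2\le Cn^{-j}|t|(1+|t|)^{-3}.\tag{14}$$

Consider the Hoeffding decomposition of $\hat\varphi(t)-E\hat\varphi(t)$ with respect to the $n/2$ independent pairs. Let $\varphi_1,\varphi_2$ be its components of orders 1 and 2, and let $\varphi_3$ be the rest. If $E_k$ integrates out pair $k$, then $I-E_k=(I-E_k)\nabla_k$. By orthogonality and symmetry,
$$\|\varphi_j(t)\|_2^2\le\sum_{|J|=j}\Big\|\prod_{k\in J}(I-E_k)\hat\varphi(t)\Big\|_2^2\le n^j\|\nabla_1\cdots\nabla_j\hat\varphi(t)\|_2^2 .$$
Define
$$\Delta_j^\circ(x)=\frac1{2\pi}\int\frac{\varphi_j(t)}{-\mathrm it}\,\chi(t/\sqrt n)\,e^{-\mathrm itx}\,dt .$$
These three functions add up to $\hat F_\circ*k_n-\tilde F$. By (14) and Minkowski's inequality, $E\|\Delta_j^\circ\|_*^2\le Cn^{-j}$. Their averages $\Delta_j$ over all permutations of the sample satisfy (b).

Finally, $\Delta_1^\circ(x)=(2/n)\sum_k\zeta(X_{2k-1},X_{2k})$ for a centred symmetric kernel $\zeta$, and the bound just proved gives $E\zeta^2\le C$. So $\Delta_1(x)$ is the $U$-statistic with kernel $\zeta$. Its Hoeffding decomposition gives (c), with $g_x(y)=2E\zeta(y,X)$. ∎

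### 4.5. Proof of Theorem 2

Since all $w_i^2=1$, the last term of (2) vanishes. Hence
$$\{\mu\in B_\alpha\}=\{U\le\hat x\},\qquad\hat x=\inf\{y:\hat F(y)\ge1-\alpha\}.$$
Choose a non-random $x$ with $\tilde F(x)=1-\alpha$, and put $f=\tilde F'(x)$.

First, $f$ is bounded below. By (1) and the spectral bound in (10), $|\varphi_0|\le C\omega$. Together with (4), Lemma 4(b) and Fourier inversion, this shows that $\|\tilde F-F_0\|_*\to0$, uniformly over the laws considered. Thus $F_0(x)\in[\varepsilon/2,1-\varepsilon/2]$ for large $n$.

Let $F_0(y)=1-\varepsilon/4$. By Chebyshev's inequality, $0<y-x\le C$. Gaussian measures are log-concave (Borell, 1974), so $\log F_0$ is concave, and
$$\frac{F_0'(x)}{F_0(x)}\ge\frac{\log F_0(y)-\log F_0(x)}{y-x}\ge c .$$
It follows that $f\ge c$ for large $n$.

Next, the random quantile is expanded. Let $c_1$ be a small constant. By Lemma 6 and Chebyshev's inequality, outside an event of probability $C/n$ the bound of Lemma 6(a) holds, $\|\Delta\|_*\le c_1$ and $\|\Delta_3\|_*\le1/n$. On the remaining event, (11) gives, for all $s$,
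$$|\hat F(x+s)-(1-\alpha)-fs-\Delta(x)|\le C\big(s^2+|s|\,\|\Delta\|_*+1/n\big).$$
Insert $s=-\Delta(x)/f\pm C_1(\|\Delta\|_*^2+1/n)$. Choose $C_1$ large, then $c_1$ small and $n$ large. The two values of $\hat F(x+s)$ then lie strictly on opposite sides of $1-\alpha$, so
$$|\hat x-x+\Delta(x)/f|\le C_1(\|\Delta\|_*^2+1/n).$$
With $\Lambda=(nf)^{-1}\sum g_x(X_i)$, Lemma 6 yields
$$|\hat x-x+\Lambda|\le C\big(\|\Delta_1+\Delta_2\|_*^2+|Q_x+\Delta_2(x)|+1/n\big).\tag{15}$$

When (15) holds, the events $\{U\le\hat x\}$ and $\{U+\Lambda\le x\}$ can differ only if $|U+\Lambda-x|$ is at most $3C$ times one of the three terms in parentheses. Each term is the norm or squared norm of a function of degree at most 4, and each has expectation $O(1/n)$. Lemma 4(c) therefore gives
$$|\Pr(U\le\hat x)-\Pr(U+\Lambda\le x)|\le C/n .$$
By Lemma 5, $\Pr(U+\Lambda\le x)=\tilde F(x)+O(1/n)=1-\alpha+O(1/n)$. ∎

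### 4.6. Proof of Proposition 1

(a) Let $G$ be the distribution function of $\|Z\|^2$, and let $\hat G$ be the bootstrap distribution function of $\|S^*\|^2$. For Gaussian data, $E\hat G=G$. Also, $\hat G$ is independent of $S$, because it is a function of the residuals.

For $u=G(x)\in(0,1)$, let $v(u)$ be the squared norm of the second chaos component of $1\{\|Z\|^2\le x\}$. The odd components vanish by symmetry. The function $v$ is continuous, and $0<v(u)\le u(1-u)$. Positivity holds because the indicator has non-zero covariance with $\|Z\|^2$. In particular, $v$ is not constant.

Two bootstrap sums have correlation $r=w\cdot w'/n$. By (F2), $Er^2=1/(n-1)$ and $Er^4\le C/n^2$. By (F3), $\hat G(x)-G(x)$ is therefore a second-chaos variable of variance $v(u)/(n-1)$, plus a remainder of $L^2$ norm $O(1/n)$, uniformly in $x$. The first part has third absolute moment $O(n^{-3/2})$, by equivalence of moments in a fixed chaos.

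Choose a smooth $\Psi$ such that $\Psi'$ has compact support in $(0,1)$ and $\int\Psi''v\ne0$. Almost surely $1-\hat p=\hat G(\|S\|^2)$. Conditioning on $S$ and using Taylor's formula,
$$E\Psi(1-\hat p)-\int_0^1\Psi=\frac1{2n}\int_0^1\Psi''v+o(1/n).$$
By (3) and integration by parts, the left side has modulus at most $\int|\Psi'(u)|\,e_n(1-u,P)\,du$. This proves (a).

(b) Take the two points to be $\pm e$ with $\|e\|=1$. By exchangeability, $\hat p$ is a function of $S$. By Theorem 1 and Chebyshev's inequality, the event $\{1/4<\hat p<3/4,\ \|S\|\le2\}$ has probability at least $1/5$ for large $n$. On it, $S$ takes at most $4\sqrt n+1$ values. So $\hat p$ has an atom of mass at least $c/\sqrt n$ in $(1/4,3/4)$. By (3), the coverage jumps by that amount at the corresponding level. ∎

## 5. Concluding remarks

Weighted bootstraps that are equivalent for a fixed distribution separate once uniformity in the covariance is required. Identity (2) shows why: the sum of the squared norms of the observations can fluctuate more than the rest of the statistic, and only weights of modulus one reproduce it exactly. For odd $n$, the delete-half results apply after one observation is discarded.

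Theorem 1 classifies plain weighted bootstrap balls. It does not exclude other valid procedures that modify the statistic or correct the radius. Theorem 2 concerns the exact bootstrap quantile, without Monte Carlo error, at levels bounded away from 0 and 1. The moment order 16 and the rank 32 have not been optimized. Their smallest possible values, and the extension to non-identically distributed observations, are not settled here.
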